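# COVERING A LOW-DIMENSIONAL SIMPLEX OF RIM DATA, WITHIN ONE OPTIMAL PARTITION, BY $\ell^{N^{o(1)}}$ BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal partition of a linear program can stay fixed while right-hand sides and costs move far enough to force many changes of optimal basis. We bound the number of bases that are then needed. Let the program have $m$ rows and $n$ columns, put $N=m+n+1$, and let the rim data range over a simplex of dimension $k=N^{o(1)}$ on which the optimal partition is constant. For rational data of bit length $\ell$, some list of $\ell^{N^{o(1)}}$ bases contains an optimal basis for every point of the simplex. For polynomial bit length, this is eventually less than $\exp(N^\varepsilon)$ for every $\varepsilon>0$, and no such bound holds unless $k=N^{o(1)}$. For real data and $\lambda\ge N$, some $\lambda^{N^{o(1)}}$ bases cover all but a fraction $2^{-\lambda}$ of the simplex.

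**Key words.** Linear programming, parametric programming, optimal partition, degeneracy, mixed volumes, expectation thresholds.

## 1. Introduction.

We study the dual linear programs
$$\min\{cx: Ax\ge b,\ x\ge0\},\qquad \max\{\pi b:\pi A\le c,\ \pi\ge0\},$$
where $A$ is $m\times n$. The *rim data*, $r=(b,c)$, depend affinely on $k$ parameters, so $b$ and $c$ may vary together. Put $N=m+n+1$.

Greenberg [9] proved that, along a line, the range of the optimal partition is at least as great as the range of any optimal basis. He also showed by example that the reverse inequality fails. We ask how badly it can fail. Suppose the optimal partition is constant on a simplex of rim data. Interpolating interior solutions at the $k+1$ vertices then solves the program on the whole simplex, whereas an analysis by bases needs a list of them.

- How long must the list be, if every point of the simplex is to be covered?
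- How does its length depend on the number of parameters?
- When the partition does change, can the basis description be exponentially longer than the partition description?

Our main result, the Basic Cover Theorem (5.1), is the following. *For every $\varepsilon>0$ there is $\beta>0$ such that, if $N$ is large, $k\le N^\beta$, and the data are rational of bit length $\ell$, then $\ell^{N^\varepsilon}$ bases suffice.*

Adler and Monteiro [1] identified linearity intervals with optimal partitions, and Murty [14] showed that there can be exponentially many. Nemesch, Ruzika, Thielen and Wittmann [15] note that even one linearity interval can need arbitrarily many bases. For $k=1$, a cover is obtained from an edge path in the polyhedron of pairs (optimal solution, parameter). The diameter bound of Kalai and Kleitman [10] then gives $N^{O(\log N)}$ bases, which is better than our bound in that case. For $k\ge2$ we know of no published general bound that is not exponential in $N$.

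The bases cannot simply be selected by a secondary objective. For $k=1$ such a rule follows a coherent monotone path, and Black and Xue [3] show that all these paths can be exponentially long. We also note that the exponent $N^{o(1)}$ is below every power of $N$, including the square root familiar from randomized pivoting [12] and parallel search [11]. Our theorem is an existence result. We give no efficient algorithm, and we do not know whether a quasi-polynomial bound holds for fixed $k\ge2$.

Section 2 reduces the problem to one about zero coordinates in a linear system. Section 3 proves three independent lemmas, and Section 4 combines them to make many coordinates vanish on a large set of parameters. Section 5 returns to bases and gives examples.

## 2. Terms and Concepts.

Write the primal and dual constraints as equations in nonnegative variables, with matrices $\bar A=[A\ \ {-I}]$ and $\bar G=[I\ \ A^T]$. Columns with the same index belong to complementary variables. A strictly complementary solution [7] determines the *optimal partition* $(\Pi,\Pi^c)$, where $\Pi$ is the support of its primal part. Put
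$$E=\begin{bmatrix}\bar A_\Pi&0\\0&\bar G_{\Pi^c}\end{bmatrix},$$
which has $N-1$ columns. The rim vectors having this partition are the vectors $Ev$ with $v>0$, and their closure is $\operatorname{cone}(E)$. The block form of $E$ is the decoupling principle of [9]. As in [8], a basis of $\bar A$ is *optimal* when it is both primal and dual feasible.

LEMMA 2.1. *For each linearly independent set of columns of $E$, some basis is optimal throughout the cone they generate.*

*Proof.* Extend the set to maximal independent sets $I\subseteq\Pi$ for $\bar A$ and $I'\subseteq\Pi^c$ for $\bar G$. The row spaces of $\bar A$ and $\bar G$ are orthogonal complements, so their column matroids are dual. Hence $\Pi^c\setminus I'$ is a basis of $\bar A$ modulo the span of $\bar A_\Pi$, and $B=I\cup(\Pi^c\setminus I')$ is a basis of $\bar A$. Each rim vector in the cone has a primal feasible solution supported in $B$ and a dual feasible solution supported outside $B$. □

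**Constants.** Fix an integer $T\ge50$. Throughout, $N$ is sufficiently large in terms of $T$, and
$$1\le k\le N^{1/T^2},\qquad \lambda\ge N,\qquad \kappa=T^2,\qquad M=\lceil N^{1/T}\rceil,\qquad \Gamma=N^{2/T^2}.$$
We also put $g=\lceil2\log_2N\rceil$ and $\Lambda=g^{(2\kappa+2)(\kappa+1)}$, so $\Lambda$ is polylogarithmic in $N$.

**States.** A *state* is a triple $(\mathcal A,\Omega,X)$. Here $\mathcal A$ is an affine subspace of $R^N\times R^k$, $\Omega\subset R^k$ is a simplex or parallelotope, and $X\subseteq\Omega$ has positive volume. We require that the *fiber*
$$P(\theta)=\{v\ge0:(v,\theta)\in\mathcal A\}$$
be nonempty and bounded for every $\theta\in\Omega$. Let $W=\{v:(v,0)\text{ is parallel to }\mathcal A\}$. The *dimension* of the state is $\dim W$.

A *refinement* is a state obtained by adding equations to $\mathcal A$ and shrinking $\Omega$ and $X$. Its *cost* is the factor by which $\operatorname{vol}X$ decreases.

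For a set $S$ of coordinates, let $P_S(\theta)=\{v\in P(\theta):v_S=0\}$. Suppose the coordinates in $S$ are linearly independent as functions on $W$. We then call $S$

- *attainable* if $P_S(\theta)\ne\emptyset$ for some $\theta\in\Omega$;
- *persistent* if $P_S(\theta)\ne\emptyset$ for all $\theta\in\Omega$.

Both properties pass to subsets. A set that is attainable in a refinement is attainable in the original state.

Given a nonempty *pool* of coordinates, draw $s$ of them independently and uniformly. If $\alpha$ is the size of a largest attainable subset of those drawn, the *deficiency* of the state is $\operatorname{def}(s)=1-\mathbb E\alpha/s$.

We use the following observation twice. If the fibers are nonempty over a ball of radius $\rho$, interpolation on an inscribed regular simplex gives an *affine selection*, $\xi(\theta)\in P(\theta)$, on the concentric ball of radius $\rho/k$.

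**Cited results.** Besides the theorems of Farkas and Helly and the Chernoff bound, we use the following.

(F1) (John; see [16].) A compact convex set of dimension $D$ contains an ellipsoid whose $D$-fold dilation about its center contains the set.

(F2) (See [16].) Mixed volumes $V$ in $R^D$ are monotone and translation invariant. They are multiplied by $|\det G|$ when a linear map $G$ is applied to all arguments. With $\mathbb B$ the unit ball, put
$$\Phi_w(C)=V(C[w],\mathbb B[D-w])/\operatorname{vol}\mathbb B .$$

- $\Phi_w$ is proportional to the $w$th intrinsic volume, and to the motion invariant measure of the flats of codimension $w$ that meet $C$ (Crofton).
- $\Phi_w(C)^{1/w}$ is nonincreasing in $w$ (Alexandrov).
- $V(C[w],C'[D-w])^{1/(D-w)}$ is concave in $C'$ under Minkowski combinations (Brunn–Minkowski).
- For a unit vector $e$, $D\cdot V([0,e],C_2,\dots,C_D)$ is the mixed volume in $e^\perp$ of the projections of the $C_i$.
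- If $Q_t$ multiplies $e$ by $t$ and fixes $e^\perp$, then $\Phi_w(Q_tC)$ is convex in $t$ (Shephard [17]).

(F3) (Frankston, Kahn, Narayanan and Park [5].) Let an increasing family of subsets of a finite set have minimal members of size at most $N$. Suppose some random member contains each fixed set $C$ with probability at most $p^{|C|}$. Keep each element of the finite set independently with probability $\min\{1,C_0p\log N\}$, where $C_0$ is an absolute constant. The resulting set belongs to the family with probability at least $1/2$.

(F4) (McDiarmid [13].) Suppose a function of $s$ independent variables changes by at most 1 when one variable changes. Then it exceeds its mean by $\delta s$ or more with probability at most $e^{-2\delta^2s}$.

## 3. Slices, Samples and Parameter Cubes.

The first lemma says that a few equations can exclude any part of a convex body that is thin in many directions. Its proof uses a constrained version of the minimal positions studied by Giannopoulos and Milman [6].

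LEMMA 3.1. *Let $K\subset R^D$, with $D\le N$, be a convex body lying between concentric balls of radii $1$ and $D$. Let $1\le w\le D/2$ and $1\le L\le D$. There is a random flat $F$ of codimension $w$ with these properties.*

*(1) It meets a homothetic copy of $K$ with ratio $\alpha$, contained in $K$, with probability $\alpha^w$.*

*(2) If a compact convex set $C\subseteq K$ lies within distance $N^{-5}$ of a flat of codimension $L$, then $F$ meets $C$ with probability at most $2\exp(-Lw^2/16D^2)$.*

*Proof.* Assume $\mathbb B\subseteq K\subseteq D\mathbb B$. Write $\Phi=\Phi_w$ and $a=w/2D$. Among linear maps $G$ with $G\mathbb B\supseteq\mathbb B$, minimize $\Phi(GK)/|\det G|^a$. Alexandrov's inequality gives $\Phi(GK)\ge|\det G|^{2a}$, so a minimizer exists. Put $K'=GK$. Comparison with the identity gives $\Phi(K')\le D^w\Phi(K')^{1/2}$, hence $\Phi(K')\le D^{2w}$.

We first show $\|G\|\le2D^3$. Suppose $\|G\|\ge2$, and let $e$ be the direction of a longest axis of $G\mathbb B$. The map $Q_{1/2}G$ is admissible, so
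$$\Phi(Q_{1/2}K')\ge2^{-a}\Phi(K')\ge\tfrac34\Phi(K').$$
By convexity, the projection $Q_0K'$ satisfies $\Phi(Q_0K')\ge\frac12\Phi(K')$. Let $\rho$ be the radius of a ball in $e^\perp$ with the same $w$th intrinsic volume as $Q_0K'$. Then $\rho^w\ge\frac12\Phi(K')$.

Replace one argument $K'$ in $\Phi(K')$ by the segment $\|G\|[-e,e]\subseteq K'$. The projection formula, Alexandrov's inequality in $e^\perp$, and $\operatorname{vol}_D\mathbb B\le2\operatorname{vol}_{D-1}(\mathbb B\cap e^\perp)$ give
$$\Phi(K')\ge\|G\|\rho^{w-1}/D .$$
Thus $\|G\|\le2D\Phi(K')^{1/w}\le2D^3$.

Next let $U$ be any subspace of dimension $L$. For $x>-1$, let $H_x$ multiply $U$ by $(1+x)^{-1/2}$ and fix $U^\perp$. Then
$$\log\Phi(H_xK')=-\tfrac L2\log(1+x)+\phi(x),\qquad \phi(x)=\log\frac{V(K'[w],H_x^{-1}\mathbb B[D-w])}{\operatorname{vol}\mathbb B}.$$
The support function of $H_x^{-1}\mathbb B$ is $(|u|^2+x|u_U|^2)^{1/2}$, where $u_U$ is the component of $u$ in $U$. This is concave in $x$. By monotonicity and Brunn–Minkowski, $\phi$ is concave.

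For $x<0$ the map $H_xG$ is admissible, so $\phi(x)-\phi(0)\ge(1-a)\frac L2\log(1+x)$. The left derivative of $\phi$ at $0$ is therefore at most $(1-a)L/2$. Concavity, applied at $x=a$, gives
$$\log\frac{\Phi(H_aK')}{\Phi(K')}\le\frac L2\big((1-a)a-\log(1+a)\big)\le-\frac{La^2}4. \tag{3.1}$$

Choose $GF$ from the invariant measure, conditioned on meeting $K'$. Then $F$ meets a compact convex set $C\subseteq K$ with probability $\Phi(GC)/\Phi(K')$. This proves (1).

In case (2), $GC$ lies within $2N^{-2}$ of a translate of $U^\perp$, for some $U$ of dimension $L$. So $GC$ lies in a translate of $H_aK'+2N^{-2}\mathbb B$. Since $H_aK'\supseteq\frac12\mathbb B$, this set lies in $(1+4N^{-2})H_aK'$. Now use (3.1) and $(1+4N^{-2})^w\le2$. □

The second lemma is combinatorial. Let $J$ be a set with $|J|\le N$. Suppose we have a relation, "$S$ *pinches* $j$ at level $i$", defined for $S\subseteq J$, $1\le j\le N$ and $0\le i\le\kappa$. We assume it is preserved when $S$ grows or $i$ decreases. Call $S$ *$i$-free* if it pinches no index at level $i$.

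A *$t$-sample* of a finite list $Y$ keeps each member independently with probability $\min\{1,t/|Y|\}$. The proof below uses a maximal core, as in [2], and a counting argument of the kind used in random sampling for linear programs [4].

LEMMA 3.2. *Let $10\ln N\le t\le N$ and $q\ge1$, and assume the following.*

*(a) Every set of size at most $\Lambda$ is $0$-free.*

*(b) Let $i<\kappa$, let $S$ be $i$-free, let $Z$ be a set of indices, and suppose $|S|,|Z|\le\Lambda t$. Then there is $R\subseteq J$, with $|R|\le q$, such that $S\cup(J\setminus R)$ pinches no member of $Z$ at level $i+1$.*

*Then there is $R^*\subseteq J$, with $|R^*|\le\Lambda N^{1/\kappa}q$, such that a $t$-sample of $J$, with $R^*$ removed, is $\kappa$-free with probability at least $1-1/N$.*

*Proof.* Put
$$u_i=g^{\kappa-i},\qquad t_i=\min\{t,\,10N^{i/\kappa}\ln N\},\qquad D_i=qN^{1/\kappa}g^{(2\kappa+2)(i+1)}.$$
For a list $\mathcal Y$ of subsets of $J$, let $\langle\mathcal Y;R\rangle$ be the union of those members that are disjoint from $R$. We prove the following by induction on $i$.

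*Claim.* Let $Y$ be a nonempty list of sets of size at most $u_i$, with each element of $J$ in at most $|Y|/D_i$ of them. Then there is $R^*$, with $|R^*|\le D_i/10$, such that $\langle\mathcal Y;R^*\rangle$ is $i$-free with probability at least $1-1/N$, where $\mathcal Y$ is a $t_i$-sample of $Y$.

If $|J|\ge D_\kappa$, the lemma is the case $i=\kappa$ for the list of singletons. Otherwise take $R^*=J$.

For $i=0$ take $R^*=\emptyset$. With probability at least $1-1/N$ the sample has at most $2t_0$ members, and then (a) applies.

Now let $i\ge1$. Let $\mathcal W$ be a $t'$-sample of $Y$, where $t'=2C_0t_i\log N$. Given $R^*$, consider pairs $(C,j)$ with $C\subseteq J\setminus R^*$ and $|C|\le u_{i-1}$. Call such a pair *dangerous* if $C\cup\langle\mathcal W;R^*\rangle$ pinches $j$ at level $i$ with probability at least $1/2$. Enlarging $R^*$ creates no new dangerous pair.

*It suffices to eliminate the dangerous pairs.* Suppose $\langle\mathcal Y;R^*\rangle$ pinches $j$ at level $i$ with probability at least $N^{-2}$. Let $p$ be the sampling rate of $\mathcal Y$, and condition on this event. Choose a maximal sublist $\mathcal C$ that is contained in $\mathcal Y$ with conditional probability at least $(2p)^{|\mathcal C|}$. That probability is at most $N^2p^{|\mathcal C|}$, so $|\mathcal C|\le g$.

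Condition also on $\mathcal C\subseteq\mathcal Y$. By maximality, $\mathcal Y\setminus\mathcal C$ satisfies the hypothesis of (F3), with $2p$ in place of $p$. Hence $(\langle\mathcal C;R^*\rangle,j)$ is dangerous. So if no pair is dangerous, a union bound over $j$ proves the claim.

*A quarter of the dangerous pairs can be eliminated by adding at most $2u_0D_{i-1}$ elements to $R^*$.* Call an element *heavy* if it lies in $C$ for more than a fraction $1/(2D_{i-1})$ of the dangerous pairs. There are at most $2u_0D_{i-1}$ heavy elements. If at least half of the pairs contain one, add all the heavy elements to $R^*$.

Otherwise, let $Y'$ be the list of dangerous pairs with no heavy element. Their sets $C$ satisfy the hypothesis of the claim for $i-1$, which supplies a set $R'$. Let $Y''$ consist of the pairs in $Y'$ with $C\cap R'=\emptyset$. Then $|Y''|\ge0.9|Y'|$.

Take a $t_{i-1}$-sample of $Y'$, independent of $\mathcal W$, and let $\mathcal Z$ be its part in $Y''$. Call $\mathcal Z$ *good* if $|\mathcal Z|\le2t_{i-1}$ and the union $S$ of its sets $C$ is $(i-1)$-free. This has probability at least $1-2/N$. For good $\mathcal Z$, apply (b) to $S$ and the indices occurring in $\mathcal Z$, obtaining a set $R(\mathcal Z)$.

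For $\mathcal D\subseteq\mathcal W$, let $\operatorname{Bad}(\mathcal D)$ consist of the pairs $(C,j)\in Y''$ for which $C\cup\langle\mathcal W\setminus\mathcal D;R^*\rangle$ pinches $j$ at level $i$. Let $\mathcal D^*$ consist of the members of $\mathcal W$ that meet $R(\mathcal Z)$. By (b), $\mathcal Z$ is disjoint from $\operatorname{Bad}(\mathcal D^*)$. For each good $\mathcal Z$, Markov's inequality shows that, with probability at least $0.98$,
$$|\mathcal W|\le100t'\quad\text{and}\quad|\mathcal D^*|\le100t'q/D_i=O(t_{i-1}/g^7).$$

For a fixed $\mathcal W$ of this size, there are only $\exp(o(t_{i-1}))$ sublists $\mathcal D$ this small. Moreover, $\mathcal Z$ misses a fixed set containing at least a tenth of $Y''$ with probability at most $\exp(-0.09t_{i-1})$. By a union bound, conditionally on $\mathcal Z$ being good, $|\operatorname{Bad}(\mathcal D^*)|<|Y''|/10$ with probability at least $0.9$.

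Consequently, for some good $\mathcal Z$, the expectation over $\mathcal W$ of $|\operatorname{Bad}(\mathcal D^*)|$ is at most $0.2|Y''|$. Add this $R(\mathcal Z)$ to $R^*$. At most $0.4|Y''|$ members of $Y''$ remain dangerous. We have eliminated at least a fraction $0.6\cdot0.9\cdot0.5>1/4$ of all dangerous pairs.

Starting from $R^*=\emptyset$, there are at most $N(N+1)^{u_0}$ pairs, so $3gu_0$ such steps eliminate them all. Then $|R^*|\le6gu_0^2D_{i-1}\le D_i/10$. □

The third lemma locates $k+1$ very small parameter cubes, in general position, each of which contains a substantial part of $X$.

LEMMA 3.3. *Let $\Omega\subset R^k$ be a simplex or parallelotope, and let $X\subseteq\Omega$ satisfy $\operatorname{vol}X\ge4^{-\lambda}\operatorname{vol}\Omega$. Let $H\ge2$ hyperplanes be given, including those bounding $\Omega$, and let $0<\eta\le N^{-2}$. There are affine coordinates on $R^k$, and cubes $\Omega_0,\dots,\Omega_k$ of diameter $\eta$ with $\Omega_0$ centered at $0$, such that:*

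*(1) the closed unit ball contains the cubes, lies in $\Omega$, and meets none of the hyperplanes;*

*(2) for any $\theta_a\in\Omega_a$, the convex hull of the vectors $\pm(\theta_a-\theta_0)$ contains the ball of radius $1/N$ about $0$;*

*(3) $\operatorname{vol}(X\cap\Omega_a)\ge(\eta/H\lambda)^{O(k)}\operatorname{vol}X$ for each $a$.*

*Proof.* A slab of width $b$ contains at most a fraction $kb/\omega$ of a convex body whose width in the same direction is $\omega$. To see this, compare the body with the two cones over a largest section.

Write each hyperplane as $f=0$, with $\max_\Omega|f|=1$, and put $\tau=4^{-\lambda}/(8kH)$. Deleting the slabs $|f|\le\tau$ removes at most half of $X$. Cut the rest by the level sets $|f|=\tau(1+1/8k)^i$, for $i\ge0$. Some cell contains a part $X'$ of volume at least $(H\lambda)^{-O(k)}\operatorname{vol}X$. With $C=\operatorname{conv}X'$, no $f$ vanishes on $C+4k(C-C)$.

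Put $\lambda'=1+\log_2(\operatorname{vol}\Omega/\operatorname{vol}X')$, and repeat the following step, starting with $Y=X'$.

- By (F1), choose coordinates in which the closed hull of $Y$ lies between concentric balls of radii $1/4k$ and $1/4$.
- Cover $Y$ by at most $\nu=(2\sqrt k/\eta)^k$ grid cubes of diameter $\eta$.
- Delete from $Y$ the cubes containing less than a fraction $1/(10\lambda'\nu)$ of it.

Stop when a step retains at least half the volume of the hull. Each step loses at most a fraction $1/(10\lambda')$ of $Y$, so we stop within $\lambda'+1$ steps, with $\operatorname{vol}Y\ge\frac12\operatorname{vol}X'$. Keep the last coordinates. Every remaining cube satisfies (3). By the slab estimate, $Y$ has width at least $1/4k^2$ in every direction.

Fix $p_0\in Y$. Choose $p_1,\dots,p_k\in Y$ so that $|\det(p_1-p_0,\dots,p_k-p_0)|$ is at least half its supremum. By Cramer's rule, each vector in $Y-p_0$ is a combination of the $p_a-p_0$ with coefficients in $[-2,2]$. Hence the hull of the vectors $\pm(p_a-p_0)$ contains the ball of radius $1/16k^3$.

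Let $\Omega_a$ be the cube containing $p_a$, and move the origin to the center of $\Omega_0$. Since $1/16k^3-2\eta\ge1/N$, we obtain (2). Finally, $C+4k(C-C)$ contains the ball of radius 2 about $p_0$, which gives (1). □

## 4. Persistent Zeros under the Perturbation.

A set of coordinates may be attainable near each point of $X$ without being persistent on any sizable part of $X$. The next theorem says that, for random sets, we can remove this difference. Either a few equations destroy attainability, or slightly smaller random sets are nearly persistent.

In this section we assume that every set $X$ to which Lemma 3.3 is applied satisfies its volume hypothesis. This is verified in Section 5.

THEOREM 4.1 (PERSISTENCE). *Fix a pool and a state of dimension at most $d$. Let $s\le N$ be a power of $M$, and let $M^{-3}\le\delta\le1$. Put $t=s/M^7$ if $s\ge M^8$, and $t=1$ otherwise. There is a refinement, of cost at most $\lambda^{M^{12}}$, for which one of the following holds.*

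*(i) It adds at most $s+d/M^5$ equations and has $\operatorname{def}(s)\ge\delta$.*

*(ii) It adds no equations, and a largest persistent subset of $t$ random draws has expected size greater than $(1-\Gamma\delta)t$.*

*Proof.* Assume that no refinement within this cost satisfies (i).

**Step 1: making the fibers nearly equal.** Apply Lemma 3.3 to the facets of $\Omega$, with $\eta=N^{-4}$. Replace $\Omega$ by the central cube and $X$ by its part in that cube. Let $\xi$ be an affine selection on the ball of radius $1/k$, and put
$$K=\{v-\xi(\theta):\theta\in\Omega,\ v\in P(\theta)\}.$$
This is a polytope containing $0$.

Let $\xi(\theta)+z\in P(\theta)$ and $\theta'\in\Omega$. Take the convex combination of this point and $\xi(\theta+N^2(\theta'-\theta))$, giving the latter weight $N^{-2}$. It lies in $P(\theta')$, so
$$\xi(\theta')+(1-N^{-2})K\subseteq P(\theta')\qquad(\theta'\in\Omega). \tag{4.1}$$

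Let $D\le d$ be the dimension of $\mathcal V=\operatorname{span}K$. By (F1), give $\mathcal V$ a Euclidean norm in which $K$ lies between concentric balls of radii $1$ and $D$. Then $|z|\le2N$ on $K$.

**Step 2: choosing the cubes.** Put $L=M^{11}$. Let $I$ be any system of at most $L$ inequalities of the form $\pm v_j\ge0$. Their gradients span a subspace of $\mathcal V$. In that subspace choose a cube $Q_I$ of half-side $2N$, centered at $0$, and define
$$C_I=\{\theta\in R^k:\xi(\theta)+z\text{ satisfies }I\text{ for some }z\in Q_I\}.$$
This is the projection of a system of at most $3L$ inequalities. It is therefore described by at most $2^{3L}$ inequalities, one for each extreme ray of the cone of multipliers that eliminate $z$.

Apply Lemma 3.3 again, to all the resulting hyperplanes and the facets of $\Omega$, with $\eta=N^{-10\kappa-20}$. From now on we use the new coordinates and cubes $\Omega_0,\dots,\Omega_k$. Then
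$$\text{each }C_I\text{ either contains the unit ball or is disjoint from it.} \tag{4.2}$$
There are $N^{O(L)}$ hyperplanes. So the total cost of restricting the state to any $\Omega_a$ is $\lambda^{O(kL)}\le\lambda^{M^{12}}$.

**Step 3: small sets.** For $|S|\le\Lambda$, put
$$K_S=\{v-\xi(\theta):\theta\in\Omega_0,\ v\in P_S(\theta)\}\subseteq K.$$
Call $K_S$ *thin* if it lies within $N^{-5}$ of a flat of codimension $L$ in $\mathcal V$. We claim:
$$\text{if }K_S\text{ is nonempty and not thin, then }P_S(\theta)\ne\emptyset\text{ for }|\theta|\le N^{-9}. \tag{4.3}$$

By (F1), such a $K_S$ contains a ball of radius $N^{-6}$, centered at some $z_0$, in a flat $z_0+\mathcal H$ of codimension less than $L$. (If $D<L$, take $\mathcal H=\{0\}$.) Suppose $P_S(\theta^*)=\emptyset$, where $|\theta^*|\le N^{-9}$. Then the inequalities $v\ge0$, $-v_S\ge0$ have no solution in $\xi(\theta^*)+z_0+\mathcal H^\perp$.

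By Helly's theorem, a subsystem $I$ of at most $L$ inequalities has none. By Farkas' lemma, some nonnegative combination $f$ of their left sides vanishes on $\mathcal H^\perp$ and is negative at $\xi(\theta^*)+z_0$. Write
$$f(\xi(\theta)+z)=f_0+\langle e,z-z_0\rangle+\langle h,\theta\rangle,\qquad e\in\mathcal H .$$
Then $f_0<N^{-9}|h|$. Each point of the ball in $K_S$ has $f\ge0$ for some $\theta\in\Omega_0$. Therefore
$$N^{-6}|e|\le f_0+\eta|h|<2N^{-9}|h|,$$
and in particular $h\ne0$. At $\theta=-h/|h|$, for every $z$ with $|z|\le2N^2$, we get
$$f\le(N^{-9}+8N^{-1}-1)|h|<0 .$$
So this point of the unit ball is outside $C_I$. But $C_I$ meets $\Omega_0$, as we see by projecting $z_0$ orthogonally into $Q_I$. This contradicts (4.2), and (4.3) follows.

If $D\ge L$, apply Lemma 3.1 with $w=\lfloor D/M^5\rfloor$. The random flat meets $(1-N^{-2})K$ with probability at least $1-1/N$. It meets some thin $K_S$ with probability at most $2(N+1)^\Lambda e^{-M/64}<1/2$. Fix a flat $F$ that meets the former and none of the latter. By (4.1), the $w$ equations expressing $v-\xi(\theta)\in F$ define a refinement over $\Omega_0$, which we call the *sliced state*. If $D<L$, there are no thin sets, and we add no equations.

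Thus every set of size at most $\Lambda$ that is attainable in the sliced state satisfies the conclusion of (4.3).

By assumption, the sliced state has $\operatorname{def}(s)<\delta$. So more than a fraction $1-\delta$ of the pool is singly attainable there, and those coordinates are singly persistent in $(\mathcal A,\Omega_0,X\cap\Omega_0)$. This proves (ii) when $t=1$. From now on, let $s\ge M^8$.

**Step 4: defining the pinching relation.** Make $s$ random draws. Let $J_0$ be a largest subset of them that is attainable in the sliced state. For $a\ge1$, let $J_a$ be a largest subset that is attainable in the restriction to $\Omega_a$. Put $J=\bigcap_aJ_a$. All these states have deficiency less than $\delta$, so
$$\mathbb E(s-|J|)\le(k+1)\delta s. \tag{4.4}$$

For $a\ge1$ choose $\theta_a\in\Omega_a$ and $y^a\in P_J(\theta_a)$, and put $y=\sum_ay^a$. Define
$$\mu_j(S)=\max\{v_j:\theta\in\Omega_0,\ v\in P_S(\theta)\}.$$
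Say that $S\subseteq J$ pinches $j$ at level $i$ if $\mu_j(S)<N^{-10(i+1)}y_j$.

Hypothesis (a) of Lemma 3.2 holds. Indeed, if $|S|\le\Lambda$, then (4.3) gives a point of $P_S(-N^{-9}\theta_a)$. A convex combination of this point with $y^a$ lies in $P_S(0)$ and dominates $\frac12N^{-9}y^a$. Hence $\mu_j(S)\ge N^{-9}y_j/2k\ge N^{-10}y_j$.

In the other direction, we claim:
$$\text{if }S\subseteq J\text{ is }\kappa\text{-free, then }P_S(\theta)\ne\emptyset\text{ for }|\theta|\le N^2\eta. \tag{4.5}$$
Average the $N$ points attaining the values $\mu_j(S)$. This gives $\bar v\in P_S(\bar\theta)$, with $\bar\theta\in\Omega_0$ and $\bar v\ge\tau y$, where $\tau=N^{-10\kappa-11}$. For each $a\ge1$,
$$\frac{\bar v\pm\tau y^a}{1\pm\tau}\in P_S\Big(\bar\theta\pm\frac{\tau}{1\pm\tau}(\theta_a-\bar\theta)\Big).$$
By convexity and Lemma 3.3(2), $P_S$ is nonempty on the ball of radius $\tau/2N$ about $\bar\theta$. This proves (4.5).

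**Step 5: verifying hypothesis (b).** We first define a family of refinements that does not depend on the draws. Let $S$ be any set of at most $2\Lambda t$ coordinates such that $P_S(\theta)\ne\emptyset$ for $|\theta|\le N^2\eta$. Define $\bar v$ and $\bar\theta$ by averaging, as above. Let $\zeta$ be an affine selection of $P_S$ on the ball of radius $2\eta$, and put
$$\xi^S(\theta)=\tfrac12\bar v+\tfrac12\zeta(2\theta-\bar\theta).$$
For $\theta\in\Omega_0$, we have $\xi^S(\theta)\in P_S(\theta)$ and $\xi^S_j(\theta)\ge\mu_j(S)/2N$.

For each $Z$ with $|Z|\le2\Lambda t$, the equations
$$v_S=0,\qquad v_Z=\xi^S_Z(\theta)$$
define a refinement over $\Omega_0$. It has at most $4\Lambda t\le s$ new equations, so its deficiency is less than $\delta$.

There are at most $(N+1)^{4\Lambda t}\le e^{Mt}\le e^{\delta^2s}$ of these refinements. By (F4) and a union bound, with probability at least $1-1/N$, *each* of them has an attainable subset $J'$ of the draws with $|J'|\ge(1-2\delta)s$.

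Suppose this event occurs. Let $S\subseteq J$ be $i$-free, where $i<\kappa$, and let $|S|,|Z|\le2\Lambda t$. By (4.5), the refinement for $(S,Z)$ is defined. Put $R=J\setminus J'$. Then $|R|\le2\delta s$, and for $j\in Z$,
$$\mu_j\big(S\cup(J\setminus R)\big)\ge\mu_j(S)/2N\ge N^{-10(i+2)}y_j .$$
So Lemma 3.2 applies, with $2t$ in place of $t$ and $q=2\delta s$. Let $R^*$ be the set it supplies.

**Step 6: sampling.** Mark each of the $s$ positions independently with probability $2t/s$. With probability at least $1-1/N$, at least $t$ are marked, and we select $t$ of these uniformly. Otherwise we select $t$ of all the positions uniformly. The selected entries are $t$ independent draws from the pool.

Identify each member of $J$ with its first occurrence. The marked members of $J$ can be coupled to lie in a $2t$-sample of $J$. So, outside an event of total probability at most $3/N$, the selected members of $J\setminus R^*$ form a $\kappa$-free set. This set is independent on $W$, being a subset of $J_1$. By (4.5), it is persistent over $\Omega_0$. By (4.4), the expected fraction of selected entries that are lost is at most
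$$(k+1)\delta+2\Lambda N^{1/\kappa}\delta+3/N<\Gamma\delta .$$
This proves (ii). □

We now show that some large set must be persistent. Otherwise, large random sets can be made deficient, then smaller ones, and finally single coordinates. Those coordinates can be discarded, much as facets are discarded in [10].

LEMMA 4.2. *Let $(\mathcal A,\Omega,X)$ have dimension $d\ge M^{13}$. It has a refinement with no new equations, of cost at most $\lambda^{M^{24}}$, in which some set of at least $d/2M^{13}$ coordinates is persistent.*

*Proof.* Let $s_0$ be the largest power of $M$ not exceeding $d/M^5$. Then $s_0\ge M^8$ and $s_0>d/M^6$. Start with all coordinates in the pool, and proceed in phases.

A phase begins by applying Theorem 4.1 with $s=s_0$ and $\delta=1/2\Gamma$. In case (ii), we obtain a persistent set of size at least $s_0/2M^7$. It remains persistent when all the added equations are removed, and we are done. In case (i), we obtain $\operatorname{def}(s_0)\ge1/2\Gamma$.

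Now suppose the current state has $\operatorname{def}(Ms)\ge\Gamma\delta$, where $\delta\ge M^{-3}$. We find a refinement with $\operatorname{def}(s)\ge\delta$. Apply Theorem 4.1 with these $s$ and $\delta$. If (ii) occurs, make $t$ draws and set a largest persistent subset of them to zero. Repeat in the resulting state, up to $Ms/t\le M^8$ times in all.

Suppose (i) never occurs, whatever the draws. The sets put to zero are disjoint, and their union is attainable in the state from which we began. Its expected size exceeds $(1-\Gamma\delta)Ms$, contrary to the assumed deficiency. So some sequence of draws leads to (i), as required.

After at most $T$ such descents, we reach a state with
$$\operatorname{def}(1)\ge\tfrac12\Gamma^{-T-1}\ge M^{-3}.$$
The phase ends by removing from the pool the coordinates that are not singly attainable. They remain unattainable in all later refinements.

If every phase ended in this way, the pool would be empty after at most $M^3\ln N+1$ phases. Each phase adds at most $3(T+1)d/M^5$ equations, so the dimension would still be positive. But the fibers are bounded. Moving in a nonzero direction of $W$ therefore drives to zero some coordinate that is not constant on $W$. That coordinate is attainable, a contradiction.

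Theorem 4.1 is used at most $(M^3\ln N+1)(1+TM^8)\le M^{12}$ times, which gives the stated cost. □

## 5. Relation to Basic Ranges.

Let $r^0,\dots,r^k$ be rim vectors. For $\theta$ in the standard simplex $\Delta\subset R^k$, put
$$r(\theta)=r^0+\sum_{a=1}^k\theta_a(r^a-r^0).$$
A basis *covers* $\theta$ if it is optimal for $r(\theta)$. For rational data, let $\ell\ge N$ bound the total bit length of $A,r^0,\dots,r^k$.

THEOREM 5.1 (BASIC COVER). *For every $\varepsilon\in(0,1)$ there are $\beta>0$ and $N_0$ such that the following holds when $N\ge N_0$ and $1\le k\le N^\beta$. Suppose $r^0,\dots,r^k$ lie in the closure of the set of rim vectors having a given optimal partition.*

*(1) For real data and any $\lambda\ge N$, some $\lambda^{N^\varepsilon}$ or fewer bases cover all but a fraction $2^{-\lambda}$ of the volume of $\Delta$.*

*(2) For rational data, some $\ell^{N^\varepsilon}$ or fewer bases cover every point of $\Delta$.*

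*Proof.* (1) Take $T=\lceil50/\varepsilon\rceil$ and $\beta=1/T^2$, so that $M^{40}\le N^\varepsilon$. The system $Ev=r(\theta)$, $v\ge0$ is solvable throughout $\Delta$. Add an $N$th nonnegative coordinate, and require the sum of all coordinates to equal a large constant. This defines $\mathcal A$, with nonempty bounded fibers over $\Delta$.

Let $X\subseteq\Delta$ be measurable, with $\operatorname{vol}X\ge2^{-\lambda}\operatorname{vol}\Delta$. Starting from $(\mathcal A,\Delta,X)$, apply Lemma 4.2, set the persistent coordinates to zero, and repeat. After at most $2M^{13}\ln N+1\le M^{14}$ repetitions, the dimension is less than $M^{13}$.

The total cost is at most $\lambda^{M^{38}}\le2^\lambda$, and this bound also holds along every branch considered in Lemma 4.2. Hence every set encountered has volume at least $4^{-\lambda}\operatorname{vol}\Delta$. This verifies the assumption made in Section 4.

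Now remove the extra coordinate and equation. For each remaining $\theta$, the system $Ev=r(\theta)$, $v\ge0$ has a solution with the chosen zeros. The equations, including these zeros, have a solution space of dimension at most $M^{13}$. Passing to a vertex, we can put at most $M^{13}$ further coordinates to zero so that the remaining columns are independent. There are at most $N^{M^{13}}$ ways to choose them. By Lemma 2.1, one basis therefore covers at least a fraction $\lambda^{-M^{39}}$ of $X$.

Apply this repeatedly to the uncovered part of $\Delta$. After at most $\lambda^{M^{40}}$ bases, its relative volume is less than $2^{-\lambda}$.

(2) Each basis covers a closed polyhedron, bounded by hyperplanes whose integer coefficients have bit length $\ell^{O(1)}$. Consider the arrangement of these hyperplanes, for all bases, together with the facets of $\Delta$. The set left uncovered by a list of bases is relatively open in $\Delta$. If it is nonempty, it contains a full-dimensional open cell of the arrangement. By Cramer's rule, such a cell has relative volume at least $2^{-\ell^{O(1)}}$.

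Apply (1) with $\varepsilon/2$ in place of $\varepsilon$, and with $\lambda$ a sufficiently large fixed power of $\ell$. No cell can then be left uncovered. □

The theorem also compares the two descriptions when the partition changes.

COROLLARY 5.2. *For every $\varepsilon\in(0,1)$ there are $\beta>0$ and $N_0$ such that the following holds when $N\ge N_0$ and $1\le k\le N^\beta$. Suppose the data are rational, the program has an optimal solution throughout $\Delta$, and $R$ different optimal partitions occur there. Then at most $(R+k)^{k+1}\ell^{N^\varepsilon}$ bases are needed to cover $\Delta$.*

*Proof.* The closures of the full-dimensional regions of constant partition have the form $\{\theta\in\Delta:r(\theta)\in\operatorname{cone}(E)\}$. They are polytopes whose vertices have bit length $\ell^{O(1)}$. They cover $\Delta$ and have disjoint interiors. Hence each is cut out of $\Delta$ by at most $R-1$ separating hyperplanes, and has at most $R+k$ facets. Coning recursively from vertices divides it into at most $(R+k)^k$ simplices. Apply Theorem 5.1(2), with $\varepsilon/2$, to each simplex. □

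Two examples show why the hypotheses are needed.

*Example (number of parameters).* Consider
$$\min\ 0x:\quad x\ge0,\quad x_i\ge b_i\quad(i=1,\dots,k).$$
For every $b$, an interior solution has all levels and surpluses positive, so the optimal partition never changes. However, $x_i$ must be basic when $b_i>0$, and its surplus must be basic when $b_i<0$. A simplex of right-hand sides surrounding the origin therefore needs $2^k$ bases. Idle columns raise $N$ to any desired value. Thus, for data of polynomial bit length, a general bound of $\exp(N^{o(1)})$ holds if, and only if, $k=N^{o(1)}$.

*Example (shape of the parameter set).* Take Murty's program [14], whose optimal value has exponentially many pieces as a function of a right-hand side parameter $\theta_1$. Add the constraint $cx\le\theta_2$, and replace the objective by zero. The feasible parameters form the epigraph of Murty's function, and the optimal partition is constant on its interior. This epigraph has exponentially many edges, while each basis covers a polygon in it with at most $N$ edges. So the simplex in Theorem 5.1 cannot be replaced by the whole region on which the partition is constant.

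## 6. Summary.

We have shown the following.

- On a simplex of rational rim data with $N^{o(1)}$ parameters and one optimal partition, $\ell^{N^{o(1)}}$ bases give an optimal basic solution at every point. Right-hand sides and costs may vary together, and no nondegeneracy is assumed.
- For polynomial bit length, this excludes every lower bound of the form $\exp(N^c)$, with $c>0$, on the number of basic ranges needed to cover such a simplex. The restriction on the number of parameters is necessary for this conclusion.
- For a fixed number of parameters and polynomial bit length, the number of bases needed on a simplex exceeds a polynomial in the number of optimal partitions by a factor of at most $\exp(N^{o(1)})$.
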